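# The limits of partial sampling for chance constraints with skewed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Gaussian components are needed to approximate a chance constraint under a nonsingular generalized hyperbolic (GH) distribution, with probability error at most $\delta$ for all decisions and all confidence levels. For the skewed T distribution with $\nu$ degrees of freedom, partial sampling with the best nodes and weights needs order $\delta^{-1/(\nu+1)}$ components. General Gaussian mixtures reduce this to order $\delta^{-1/(\nu+2)}\sqrt{\log(1/\delta)}$, and no further when the dimension is at least of that order. For every other GH distribution in dimension at least two, the optimal number is polylogarithmic in $1/\delta$. We find its leading constant and show that partial sampling with suitable nodes and weights attains it.

**Keywords:** chance constraints, generalized hyperbolic distributions, Gaussian mixtures, partial sampling, lower bounds.

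## 1 Introduction

We consider the individual chance constrained problem

$$\text{(IC)}\qquad \min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \mathbb P\Big(\sum_{i=1}^I c_ig_i(x)\le\beta\Big)\ge1-\epsilon,$$

where $0<\epsilon<0.5$ and $\boldsymbol c=(c_1,\dots,c_I)^\top$ follows the distribution $GH_I(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$. That is,

$$\boldsymbol c=\mu+W\gamma+\sqrt W\,\Sigma^{1/2}\boldsymbol Z,\tag{1}$$

where $\boldsymbol Z$ is standard Gaussian and $W>0$ is independent of $\boldsymbol Z$, with density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$. The case $\psi=0$, $\lambda=-\nu/2$, $\gamma\ne0$ is the skewed T distribution.

Under a mixture of $M$ Gaussians, (IC) has a deterministic reformulation with $M$ nonlinear constraints [4, 9]. Building on Cheng et al. [3], Liu, Peng and Lisser [9] obtained such a mixture from (1) by sampling $W$ alone. They proved that this partial sampling method converges, without giving a rate. Roy et al. [11] derived convex bounds for a related model with a bounded mixing variable. Zhang and Lisser [14] studied the eventual convexity of GH chance constraints.

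The approximation of mixtures has a literature of its own. Zhang [13] used local moment matching for Gaussian location mixtures. Ma, Wu and Yang [10] found the optimal number of components for several classes of location mixtures. They also gave a logarithmic lower bound for centered scale mixtures with bounded scales, and left lower bounds for general location-scale mixtures open. For the related problem of approximating completely monotone functions by exponential sums, Kammler [6] proved an alternation theorem, and Koyama [8] obtained geometric upper bounds for compactly supported mixing measures.

These works do not say how far partial sampling can be improved. By the central limit theorem, independent samples leave an error of order at least $M^{-1/2}$. One may instead optimize the nodes and weights of $W$, or give up the form (1) and optimize all means and covariances. Let $M_{\rm ps}(\delta)$ and $M_{\rm gm}(\delta)$ be the numbers of components that these two approaches need for error $\delta$, uniformly over decisions and confidence levels. Table 1 summarizes our results. Throughout, $L=\log(1/\delta)$.

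*Table 1: Optimal numbers of components as $\delta\to0$, for $\Sigma\succ0$ and $I\ge2$.*

| distribution | $M_{\rm ps}(\delta)$ | $M_{\rm gm}(\delta)$ |
|---|---|---|
| skewed T | $\asymp\delta^{-1/(\nu+1)}$ | $\asymp\delta^{-1/(\nu+2)}\sqrt L$, provided $I\ge\delta^{-1/(\nu+2)}\sqrt L$ |
| $\chi\psi>0$ (hyperbolic, normal inverse Gaussian, etc.) | $\sim\frac2{\pi^2}L\log L$ | $\sim\frac2{\pi^2}L\log L$ |
| variance gamma ($\chi=0$), Student's T ($\psi=0,\gamma=0$) | $\sim\frac{L^2}{2\pi^2\lvert\lambda\rvert}$ | $\sim\frac{L^2}{2\pi^2\lvert\lambda\rvert}$ |

Within the GH family, therefore, a polynomial number of components is needed only when skewness and heavy tails occur together. In that case a large value of the coordinate along $\gamma$ nearly determines the conditional variance of the other coordinates. A Gaussian has constant conditional variance. In high dimension this forces most of the mass into components that are narrow along $\gamma$, and many such components are needed.

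Section 2 defines the error and gives two lemmas. Section 3 treats the skewed T distribution, and Section 4 treats the remaining GH distributions. Section 5 concludes.

## 2 Approximating chance constraints by finite Gaussian mixtures

### 2.1 Measuring the error

**Assumption 2.1.** *The matrix $\Sigma$ and the covariance matrices of all mixture components are positive definite.*

For finite measures $P,Q$ on $\mathbb R^I$, let $d(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over half-spaces $H$. Let $\rho$ be the law of $W$, and let $P=P_\rho$ be the law of (1).

**Definition 2.1.** *$M_{\rm ps}(\delta)$ is the least number of atoms of a probability measure $\rho'$ on $(0,\infty)$ with $d(P_\rho,P_{\rho'})\le\delta$. $M_{\rm gm}(\delta)$ is the least number of components of a Gaussian mixture $Q$ with $d(P_\rho,Q)\le\delta$.*

Clearly $M_{\rm gm}\le M_{\rm ps}$. The distance $d$ is exactly the safety margin that a mixture needs if it is to serve all instances of (IC). Write $\mathcal S_Q(\epsilon)$ for the feasible set of (IC) when $\boldsymbol c\sim Q$.

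**Proposition 2.1.** *For a Gaussian mixture $Q$ and $\delta>0$, we have $d(P,Q)\le\delta$ if and only if*

$$\mathcal S_Q(\epsilon-\delta)\subseteq\mathcal S_P(\epsilon)\subseteq\mathcal S_Q(\epsilon+\delta)$$

*for all $\mathcal X$, $g_1,\dots,g_I$, $\beta$ and $\epsilon\in(0,0.5)$.*

*Proof.* The inclusions follow at once from $d\le\delta$. Conversely, take a one-point instance that is violated on a half-space $H$ with $P(H)<0.5$. The choice $\epsilon=P(H)$ gives $Q(H)\le P(H)+\delta$. If $Q(H)+\delta<P(H)$, the choice $\epsilon=Q(H)+\delta$ contradicts the first inclusion. Complements and continuity cover the other half-spaces. □

Since $d$ is affine invariant, we take $\mu=0$, $\Sigma=\mathrm{Id}$ and $\gamma=Ae_1$, where $A=(\gamma^\top\Sigma^{-1}\gamma)^{1/2}$. Unless stated otherwise, constants in $C$, $O$, $\lesssim$ and $\asymp$ depend only on $\lambda,\chi,\psi,A$. They never depend on $I$. We always take $\delta$ sufficiently small.

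We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\phi_s$ for the density of $N(0,s^2)$. For a finite measure $\rho$ and $\tau\ge0$, put

$$P^\tau_\rho=\int N(w\gamma,\ w\,\mathrm{Id}+\tau\gamma\gamma^\top)\,d\rho(w).$$

For a unit vector $v$ and $a=v^\top\gamma\in[-A,A]$,

$$P^\tau_\rho(v^\top\boldsymbol c\le\beta)=\int k\,d\rho,\qquad k(w)=\Phi\Big(\frac{\beta-aw}{\sqrt{w+a^2\tau}}\Big).\tag{2}$$

We shall approximate pieces of $\rho$ separately and add the errors. Normalizing the result to total mass one at most doubles the error.

We also use the following consequence of the Cauchy–Schwarz and Plancherel theorems, where $\hat u(\xi)=\int u(t)e^{-\mathrm i\xi t}dt$:

$$\|u\|_1\lesssim\|\hat u\|_2+\|\hat u'\|_2.\tag{3}$$

### 2.2 Preliminary lemmas

For a signed measure or function $h$ on $\mathbb R$, let $S(h)$ be its number of sign changes. This is the least $n$ such that $\mathbb R$ splits into $n+1$ intervals, possibly single points, on each of which $h\ge0$ or $h\le0$.

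We use Descartes' rule of signs in its classical form for Laplace transforms [7]. If $h\neq0$ and $\int e^{st}dh(t)$ converges absolutely for all real $s$, then this transform has at most $S(h)$ real zeros, counted with multiplicity. The next lemma follows the heat flow argument of Kalai, Moitra and Valiant [5].

**Lemma 2.1.** *Let $h$ be a signed measure of at most exponential growth. Let $G$ be a real linear combination of $N$ Gaussian densities with variances at most $\sigma^2$. Then $S(h*\phi_\sigma+G)\le S(h)+2N$. In particular, a linear combination of $N$ Gaussian densities has at most $2N-2$ sign changes.*

*Proof.* We have $h*\phi_s(x)=\phi_s(x)\int e^{xt/s^2}e^{-t^2/(2s^2)}dh(t)$, so Gaussian convolution does not increase $S$. Adding a point mass increases $S$ by at most two. Order the components of $G$ by decreasing variance. Then $h*\phi_\sigma+G$ is obtained from $h$ by alternately convolving with a Gaussian and adding a point mass. For the last statement, let $h$ be the point mass that generates the widest component. □

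The second lemma is a form of local moment matching [10, 13]. The factor $1/N$ in its error is needed for the exact order in Theorem 3.1.

**Lemma 2.2.** *Let $\rho$ be supported on $[T,4T]$ with density at most $m/T$. Let $\tau\ge0$, let $n\ge1$ be an integer, and put $N=n+T\sqrt{n/(T+\tau)}$. There is a positive measure $\rho'$ with $O(N)$ atoms such that*

$$d(P^\tau_\rho,P^\tau_{\rho'})\lesssim m2^{-n}/N.$$

*Proof.* Put $r=2n$, $u=w+a^2\tau$ and $b=\beta+a^3\tau$. Then $k=\Phi(z)$ with $z=b/\sqrt u-a\sqrt u$, and $\partial_wk=(\frac12\partial_\beta^2-a\partial_\beta)k$. Cramér's inequality for Hermite polynomials [1, 22.14.17] gives $|\Phi^{(j)}(z)|\le\sqrt{(j-1)!}\,e^{-z^2/4}$ for $j\ge1$. Expanding the $r$th power of the operator, we get

$$|k^{(r)}(w)|\le\big(r/u+|a|\sqrt{2r/u}\big)^re^{-z^2/4}.$$

Since $|a|/\sqrt u\le(1+A)/\sqrt{T+\tau}$, the bracket is at most $2(1+A)N/T$.

The monotone function $\tilde z=|b|/\sqrt u-|a|\sqrt u$ satisfies $|\tilde z|\le|z|$ and $|\tilde z'|\ge|a|/(2\sqrt u)$. So one factor of the bracket, multiplied by $e^{-z^2/4}$, has integral $O(n)$ over $[T,4T]$. Hence

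$$\int_T^{4T}|k^{(r)}|\lesssim n\,\big(2(1+A)N/T\big)^{r-1}.$$

Split $[T,4T]$ into $\lceil24e(1+A)N/n\rceil$ cells of equal length $\ell$. On each cell of positive mass, use the $n$-point Gauss rule for $\rho$. It has positive weights and is exact up to degree $r-1$. Each cell has mass at most $m\ell/T\lesssim mn/N$. By Taylor's formula and $(r-1)!\ge(n/e)^{r-1}$, the total error is at most

$$\frac{2m\ell}{T}\,\frac{\ell^{r-1}}{(r-1)!}\int_T^{4T}|k^{(r)}|\lesssim\frac{mn^2}{N}\,4^{-(r-1)}\lesssim\frac{m2^{-n}}N.\qquad\square$$

## 3 Individual chance constraints under skewed T distribution

In this section $A>0$ and $\alpha=\nu/2>0$, and $W$ has density $c_0w^{-\alpha-1}e^{-\chi/(2w)}$. Integrating out $W$ shows that $c_1/A$ has density

$$\frac{2c_0A}{\sqrt{2\pi}}\,e^{A^2x}\,r^{-\alpha-1/2}K_{\alpha+1/2}(A^2r)=c_0x^{-\alpha-1}\big(1+O(1/x)\big),\qquad x\to\infty.\tag{4}$$

Here $r=\sqrt{x^2+\chi/A^2}$, and we used the Bessel asymptotics $K_p(t)=\sqrt{\pi/(2t)}\,e^{-t}(1+O(1/t))$ [1, 9.7.2].

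### 3.1 Partial sampling with optimal nodes

**Theorem 3.1.** *For the skewed T distribution in any dimension, $M_{\rm ps}(\delta)\asymp\delta^{-1/(\nu+1)}$.*

*Proof. Upper bound.* Let $T_0=\delta^{-2/(\nu+1)}$. The interval $[T_0,\infty)$ has mass $O(\delta\sqrt{T_0})$. Split it into $O(\sqrt{T_0})$ intervals of mass at most $\delta$, and move the mass of each to one of its points. The kernel (2) with $\tau=0$ has at most two monotone pieces, so this costs at most $2\delta$.

Next let $T_i=4^{-i}T_0$ for $i=1,2,\dots$, stopping once $T_i\le\delta$. The mass below $\delta$ is $O(\delta)$. Apply Lemma 2.2 on $[T_i,4T_i]$ with $\tau=0$, $m=c_0T_i^{-\alpha}$ and $n=\lceil\nu+2\rceil i$. Since $N\ge\sqrt{T_i}$, the error on this block is

$$O\big(T_i^{-(\nu+1)/2}2^{-n}\big)=O(2^{-i}\delta).$$

The block uses $O(i+2^{-i}\sqrt{iT_0})$ atoms. In total we obtain error $O(\delta)$ with $O(L^2+\sqrt{T_0})$ atoms.

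*Lower bound.* Let $\rho'$ have atoms $w_1,\dots,w_M$, and suppose $Q=P_{\rho'}$ has error at most $\delta$. Under the $j$th component, $X=c_1/A$ has law $N(w_j,w_j/A^2)$. For a large constant $R$, put $T=(4RM)^2$ and

$$E=[T,2T]\setminus\bigcup_j\big(w_j-R\sqrt T,\ w_j+R\sqrt T\big).$$

The set $E$ consists of at most $M+1$ intervals and has length at least $T/2$. By (4), $P(X\in E)\ge\kappa T^{-\alpha}$ with $\kappa>0$ independent of $R$ and $M$.

A component with $w_j\le T/2$ gives $E$ probability at most $\bar\Phi(A\sqrt{T/2})$. The other components have total weight at most $2Q(X>T/2)\le CT^{-\alpha}+2\delta$. For each of them, the distance from $w_j$ to $E$ is at least $R\sqrt{w_j}/2$, as one checks separately for $w_j\le4T$ and $w_j>4T$. Each therefore gives $E$ probability at most $2\bar\Phi(AR/2)$.

For large $R$, it follows that $Q(X\in E)\le\frac\kappa2T^{-\alpha}+2\delta$. Since $P$ and $Q$ differ by at most $2\delta$ on each interval, $\frac\kappa2T^{-\alpha}\le(2M+4)\delta$. This gives $M^{\nu+1}\gtrsim1/\delta$. □

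**Remark 3.1.** *The lower bound uses only the half-spaces $\{X>t\}$ with $t\ge T/2$. By enlarging $R$, it remains valid when accuracy is required only for half-spaces of probability below any fixed $\epsilon_0>0$.*

### 3.2 General Gaussian mixtures: preliminary lemmas

We first show that an accurate mixture in high dimension must consist mostly of narrow components in the tail.

**Lemma 3.1.** *Let $Q$ be a Gaussian mixture with $M$ components, where $2M+1<I$ and $d(P,Q)\le\delta$. Put $T=\delta^{-2/(\nu+2)}$ and $X=c_1/(AT)$. Let*

$$G(x)=\sum_{j=1}^Mp_j\phi_{s_j}(x-m_j)$$

*be the density of $X$ under $Q$, multiplied by $T^\alpha/c_0$. Then, for a constant $C_0$,*

$$\Big|\int_J\big(G(x)-x^{-\alpha-1}\big)dx\Big|\le\frac{C_0}T\quad\text{for every interval }J\subseteq[2,3],\tag{5}$$

$$\sum_{j=1}^Mp_j\min(1,s_j^2)\int_2^3\phi_{s_j}(x-m_j)\,dx\le\frac{C_0}T.\tag{6}$$

*Proof.* As $\delta T^\alpha=1/T$, inequality (5) follows from (4).

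To prove (6), let the components of $Q$ be $N(\boldsymbol\mu_j,\Gamma_j)$. Choose a unit vector $v$ orthogonal to the $2M+1$ vectors $e_1$, $\boldsymbol\mu_j$ and $\Gamma_je_1$, and put $Y=v^\top\boldsymbol c/\sqrt T$. Let $\tilde P,\tilde Q$ be the laws of $(X,Y)$ under $P,Q$, multiplied by $T^\alpha/c_0$. They have equal mass, and $d(\tilde P,\tilde Q)\lesssim1/T$. By the choice of $v$,

$$\tilde Q=\sum_jp_j\,N(m_j,s_j^2)\otimes N(0,u_j)\quad\text{for some }u_j>0.$$

Under $P$, given $W/T=u$, the pair $(X,Y)$ has law $N(u,u/(A^2T))\otimes N(0,u)$. The rescaled density of $W/T$ is at most $u^{-\alpha-1}$.

We now build a test function that detects whether the variance of $Y$ equals $X$. Let $\Theta(y)=2-\sqrt2(1+2y^2)e^{-y^2/2}$. For a standard normal $Z$, $r>0$ and $t=\sqrt{2/(1+r)}$, direct integration gives

$$\mathbb E\,\Theta(\sqrt rZ)=2-3t+t^3=(1-t)^2(2+t)\asymp\min\{1,(r-1)^2\}.$$

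Take a smooth function $0\le\omega\le1$ that is supported in $[1/2,5]$ and equals one on $[1,4]$. Put $\Psi(x,y)=\omega(x)\Theta(y/\sqrt x)$, with $\Psi=0$ where $\omega=0$. Then, for all real $x$ and $u>0$,

$$\mathbb E\,\Psi(x,\sqrt uZ)\asymp\omega(x)\min\{1,(x-u)^2\}.\tag{7}$$

This implies $\int\Psi\,d\tilde P\lesssim1/T$. Indeed, for $u\in[1/4,10]$ the conditional mean of $(X-u)^2$ is $O(1/T)$. The conditional probability of $X\in[1/2,5]$ is at most $e^{-A^2T/(32u)}$ for $u<1/4$, and at most $e^{-A^2Tu/8}$ for $u>10$. These two ranges contribute an exponentially small amount.

Next we transfer the bound to $\tilde Q$. The function $F=\Psi-2\omega(x)$ is a Schwartz function on $\mathbb R^2$. With $e_\theta=(\cos\theta,\sin\theta)$, Fourier inversion in polar coordinates gives

$$F(\boldsymbol z)=\int_0^\pi F_\theta(e_\theta^\top\boldsymbol z)\,d\theta,\qquad F_\theta(t)=\frac1{4\pi^2}\int_{\mathbb R}|r|\hat F(re_\theta)e^{\mathrm irt}dr.$$

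The functions $r\mapsto r|r|\hat F(re_\theta)$ and their derivatives are bounded in $L^2$, uniformly in $\theta$. By (3), $\|F_\theta'\|_1\lesssim1$. Integrating by parts in each direction yields

$$\Big|\int\Psi\,d(\tilde P-\tilde Q)\Big|\le\Big(2\|\omega'\|_1+\int_0^\pi\|F_\theta'\|_1d\theta\Big)\,d(\tilde P,\tilde Q)\lesssim\frac1T.$$

Let $X_j\sim N(m_j,s_j^2)$. Using (7) under $\tilde Q$, we obtain

$$\sum_jp_j\,\mathbb E\big[\mathbf 1_{[1,4]}(X_j)\min\{1,(X_j-u_j)^2\}\big]\lesssim1/T.\tag{8}$$

Finally, fix $j$ and put $h=\min(1,s_j)$. Since $2e^{-1/2}>1$, we have $\phi_{s_j}(x)\le\phi_{s_j}(x-h)+\phi_{s_j}(x+h)$ for all $x$. The two translates by $\pm h$ of $\{x\in[2,3]:|x-u_j|<h/2\}$ are disjoint and lie in $\{x\in[1,4]:|x-u_j|\ge h/2\}$. Therefore

$$\mathbb P(X_j\in[2,3])\le2\,\mathbb P\big(X_j\in[1,4],\ |X_j-u_j|\ge h/2\big).$$

The right side is at most $8/h^2$ times the expectation in (8). This proves (6). □

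The next lemma counts the components. For a common variance, a comparable bound appears in [10]. Here the variances are free, so we count sign changes.

**Lemma 3.2.** *Let $G=\sum_{j=1}^Mp_j\phi_{s_j}(\cdot-m_j)$, with $p_j\ge0$, satisfy (5) and (6). For all sufficiently large $T$, we have $M\gtrsim\sqrt{T\log T}$.*

*Proof.* We subtract a smoothed square wave from the approximation error and bound the number of sign changes from both sides.

*Step 1: the wide components.* Put $\kappa=3^{-\alpha-2}$ and $\sigma^2=12C_0/(\kappa T)$, so that $\sigma\le1$ for large $T$. Write $G=g*\phi_\sigma+G_0$, where $G_0$ collects the components with $s_j\le\sigma$ and

$$g=\sum_{s_j>\sigma}p_j\,\phi_{\sqrt{s_j^2-\sigma^2}}(\cdot-m_j).$$

A Gaussian with mean in $[2,3]$ and variance $\sigma^2$ gives that interval probability at least $1/3$. Hence (6) gives

$$\int_2^3g\le3\int_2^3g*\phi_\sigma\le\kappa/4.$$

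So the set $E=\{x\in[2,3]:g(x)\ge\kappa\}$ has length at most $1/4$.

*Step 2: the target density.* Define, on all of $\mathbb R$,

$$f(x)=\frac1{\Gamma(\alpha+1)}\int_0^{1/\sigma}r^\alpha e^{-rx}dr.$$

Convolution with $\phi_s$ multiplies the integrand by $e^{r^2s^2/2}$. Thus, on $[2,3]$ and for large $T$,

$$f>2\kappa,\qquad f*\phi_\sigma=x^{-\alpha-1}+O(1/T).\tag{9}$$

For the same reason, for every $s>0$ each of $f\pm\kappa$ is the convolution of $\phi_s$ with a monotone function of exponential growth. Lemma 2.1 with large $s$ shows that each of $g-f\pm\kappa$ has at most $2M+1$ sign changes.

*Step 3: few sign changes.* Let $N=\lfloor\sqrt{\log T}/(2\pi\sigma)\rfloor$, and let $t_l=t_0+l/N$ for $0\le l<N$. By averaging, we can choose $t_0\in[2,2+1/N)$ so that at most $N/4$ of these points lie in $E$. Let $q=(-1)^l$ on $J_l=[t_l,t_{l+1})$ for $0\le l\le N-2$. Extend $q$ to $\mathbb R$ by constants, without further jumps, and put $h=g-f-\kappa q$.

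Remove from $\mathbb R$ the points $t_l\in E$ and the points where one of $g-f\pm\kappa$ changes sign. On each remaining interval, $h$ has constant sign. This is clear if $q$ has no jump there. If $q$ jumps at some $t_l\notin E$, then both functions $g-f\pm\kappa$ are negative at $t_l$, and so are nonpositive on the whole interval.

Hence $S(h)\le4M+2+N/4$. By Lemma 2.1, the function

$$D=h*\phi_\sigma+G_0=G-f*\phi_\sigma-\kappa\,q*\phi_\sigma$$

satisfies $S(D)\le6M+2+N/4$.

*Step 4: many sign changes.* Let $J_l\subseteq[2.1,2.9]$. On $J_l$, replacing $q$ by the periodic square wave changes $q*\phi_\sigma$ by $O(e^{-T/C})$. The Fourier series of that wave gives

$$(-1)^l\int_{J_l}q*\phi_\sigma=\frac8{\pi^2N}\sum_{n=1,3,5,\dots}\frac{e^{-\pi^2n^2N^2\sigma^2/2}}{n^2}+O(e^{-T/C})\gtrsim\frac{T^{-5/8}}{\sqrt{\log T}}.$$

By (5) and (9), $\int_{J_l}(G-f*\phi_\sigma)=O(1/T)$, which is of smaller order. So the integrals of $D$ over these cells alternate in sign, and $S(D)\ge0.8N-3$. Comparing with Step 3 gives $M\ge N/12$ for large $T$. □

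### 3.3 General Gaussian mixtures: the optimal order

**Theorem 3.2.** *For the skewed T distribution in dimension $I$,*

$$\min\big\{I,\ \delta^{-1/(\nu+2)}\sqrt L\big\}\ \lesssim\ M_{\rm gm}(\delta)\ \lesssim\ \delta^{-1/(\nu+2)}\sqrt L,$$

*with constants independent of $I$. The upper bound is attained by components of the form $N(\mu+w\gamma,\ w\Sigma+\tau\gamma\gamma^\top)$.*

*Proof. Lower bound.* Let $M=M_{\rm gm}(\delta)$. If $2M+1\ge I$, then $M\ge I/3$. Otherwise Lemmas 3.1 and 3.2 apply.

*Upper bound.* Let $T_i=2^i\delta^{-2/(\nu+2)}$ for $i\in\mathbb Z$. Take a smooth $\omega\ge0$ supported in $[1,4]$ with $\sum_i\omega(2^{-i}w)=1$ for $w>0$, and put $\rho_i=\omega(w/T_i)\rho$. Keep the $O(L)$ indices with $\delta\le T_i\le\delta^{-1/\alpha}$. The discarded mass is $O(\delta)$.

Let $\tau_i=0$ for $i\le0$, and let $\tau_i=2^{i\alpha/2}T_i^2/T_0$ for $i>0$. We first bound the cost of adding this variance. For $i>0$ and $j\le3$, the $j$th derivative of the density of $\rho_i$ has $L^1$ norm $O(T_i^{-\alpha-j})$. Integration by parts therefore bounds the characteristic function of $v^\top\boldsymbol c$ under $P_{\rho_i}$:

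$$\Big|\int e^{-w(\xi^2/2-\mathrm ia\xi)}d\rho_i(w)\Big|\lesssim T_i^{-\alpha}(1+T_i|a\xi|)^{-3}.$$

Passing to $P^{\tau_i}_{\rho_i}$ multiplies this function by $e^{-a^2\tau_i\xi^2/2}$. By Fourier inversion,

$$d(P_{\rho_i},P^{\tau_i}_{\rho_i})\lesssim T_i^{-\alpha}\sup_a\int_{\mathbb R}\frac{a^2\tau_i|\xi|\,d\xi}{(1+T_i|a\xi|)^3}\lesssim\tau_iT_i^{-\alpha-2}=2^{-i\alpha/2}\delta.$$

These errors sum to $O(\delta)$.

Now apply Lemma 2.2 to each pair $(\rho_i,\tau_i)$, with $n\asymp L$ so large that $\delta^{-\alpha}2^{-n}\le\delta^2$. The additional error is $O(L\delta^2)$. Block $i$ uses $O(n+2^{i/2}\sqrt{nT_0})$ components if $i\le0$, and $O(n+2^{-i\alpha/4}\sqrt{nT_0})$ if $i>0$. The total is $O(L^2+\sqrt{LT_0})$, as required. □

**Remark 3.2.** *The reformulation in [9, Theorem 2.1] applies unchanged to these components. By Theorems 3.1 and 3.2, the rank-one term $\tau\gamma\gamma^\top$ saves a power of $1/\delta$ over the best partial sampling in every dimension.*

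## 4 Individual chance constraints under other GH distributions

### 4.1 Case study: symmetric distributions

Without skewness, free means and covariances bring no gain at all. The first half of the proof is an analogue of Kammler's alternation theorem [6].

**Theorem 4.1.** *Let $\gamma=0$, let $\rho$ be any probability measure on $(0,\infty)$, and let $M\ge1$. The infimum of $d(P_\rho,Q)$ over Gaussian mixtures with at most $M$ components equals the infimum of $d(P_\rho,P_{\rho'})$ over probability measures $\rho'$ with at most $M$ atoms.*

*Proof.* The second infimum does not depend on $I$, and projection does not increase $d$. So we take $I=1$. Conditioning $\rho$ on a compact interval changes each infimum by at most the discarded mass. So we also assume that $\rho$ is supported in $(w_-,w_+)$, with $0<w_-<w_+<\infty$.

Among probability measures with at most $M$ atoms in $[w_-,w_+]$, let $\rho'$ minimize

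$$\mathcal E=\max_x|D(x)|,\qquad D(x)=\int\Phi(x/\sqrt w)\,d(\rho-\rho')(w).$$

It suffices to show that no mixture of $M$ Gaussians has error below $\mathcal E$. We may assume $\mathcal E>0$.

Let $\rho'$ have distinct nodes $w_1,\dots,w_r$ with weights $p_j>0$. Let $n$ be the number of nodes, with interior nodes counted twice. Then $S(\rho-\rho')\le n$, so $D'$ has at most $n$ positive zeros by Descartes' rule. Hence $|D|=\mathcal E$ at only $n'\le n$ positive points $x_1<\dots<x_{n'}$.

If $r<M$, add a further interior node $w_0$ of weight zero. No feasible variation of the nodes and weights decreases all $|D(x_i)|$ to first order. By separation of convex sets, there are $\theta_i\ge0$ with sum one such that, for

$$\ell(w)=\sum_i\theta_i\operatorname{sign}D(x_i)\,\Phi(x_i/\sqrt w),$$

no feasible variation increases $\sum_jp_j\ell(w_j)$ to first order. It follows that:

- $\ell$ takes a common value $\ell_0$ at $w_1,\dots,w_r$;
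- $\ell'$ vanishes at those of $w_1,\dots,w_r$ that are interior;
- $\ell(w_0)\le\ell_0$ if $w_0$ is present.

Thus $\ell-\ell_0$ has at least $n$ zeros, counted with multiplicity. By Descartes' rule, the number of zeros of $\ell'$ is at most the number of sign changes of the sequence $\theta_i\operatorname{sign}D(x_i)$, which is at most $n'-1$. Rolle's theorem forces equality throughout. So $n'=n$, the values $D(x_i)$ alternate in sign, and $\ell-\ell_0$ has no further zeros or multiplicities.

Since $\int(\ell-\ell_0)\,d\rho=\mathcal E>0$, we have $\ell>\ell_0$ on $[w_-,w_+]\setminus\{w_1,\dots,w_r\}$. This rules out $w_0$. It also rules out an endpoint node, because the zero there is simple and moving the node inward would increase $\ell$ to first order. Hence $n=2M$, and the odd function $D$ alternates between $\pm\mathcal E$ at $4M$ points.

Suppose a mixture $Q$ of $M$ Gaussians has error below $\mathcal E$. The difference of the distribution functions of $Q$ and $P_{\rho'}$ then alternates in sign at these $4M$ points and vanishes at $\pm\infty$. Its derivative has at least $4M$ sign changes, whereas Lemma 2.1 allows only $4M-2$. □

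### 4.2 Quadrature bounds: preliminary lemmas

For $z_1,\dots,z_M>0$, define the Blaschke product

$$B(w)=\prod_{j=1}^M\frac{w-z_j}{w+z_j}.$$

The role of $\int B^2d\rho$ in the quadrature of analytic functions is classical, see Andersson [2]. We prove the form that we need.

**Lemma 4.1.** *Let $\rho$ be a finite positive measure whose support is an infinite compact subset of $(0,\infty)$. For any $z_1,\dots,z_M>0$, there is a positive measure $\rho'$ with $M$ atoms in the convex hull of that support such that*

$$\Big|\int f\,d(\rho-\rho')\Big|\le2\sup_{\operatorname{Re}w>0}|f(w)|\int B^2d\rho$$

*for every $f$ that is bounded and analytic in the right half-plane.*

*Proof.* Put $\omega(w)=w\prod_j(w+z_j)^{-4}$ and $q(u)=\prod_j(u-z_j^2)$. Take the $M$-point Gauss rule for $\omega\rho$ in the variable $u=w^2$, and divide its weights by $\omega$.

The resulting measure $\rho'$ integrates $\omega(w)\Pi(w^2)$ exactly for every polynomial $\Pi$ of degree below $2M$. It underestimates the integral of $\omega(w)/(w^2+t)$ for $t>0$, since the even derivatives of $1/(u+t)$ are positive. Now

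$$B(w)^2=\frac1\pi\int_0^\infty\omega(w)\,\frac{q(w^2)^2}{w^2+t}\,\frac{dt}{\sqrt t},$$

and $q(u)^2/(u+t)$ is a polynomial of degree $2M-1$ plus $q(-t)^2/(u+t)$. Hence $\int B^2d\rho'\le\int B^2d\rho$.

By a small translation and a limit, we may assume that $f$ is analytic on the closed half-plane. For $w>0$, the residue theorem gives

$$f(w)-\omega(w)\Pi(w^2)=B(w)^2\int_{\mathbb R}\frac{f(\mathrm it)}{B(\mathrm it)^2}\,\frac{w\,dt}{\pi(w^2+t^2)}$$

with $\deg\Pi<2M$. Indeed, the residues of $\frac{2w}{w^2-\zeta^2}\frac{f(\zeta)}{B(\zeta)^2}$ at the points $\zeta=z_j$ sum to a function of the form $w\Pi(w^2)/q(w^2)^2$. Since $|B(\mathrm it)|=1$, the right side is at most $B(w)^2\sup|f|$ in modulus. Integrating against $\rho-\rho'$ completes the proof. □

Half-spaces alone give a converse, up to a polynomial factor.

**Lemma 4.2.** *Let $\gamma=0$. Let $\rho,\rho'$ be probability measures on $(0,\infty)$, with $\rho'$ supported on $\{z_1,\dots,z_M\}$. Then*

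$$\int B^2d\rho\lesssim M^2\,d(P_\rho,P_{\rho'}).$$

*Proof.* Use the variable $y=\log w$, and put $y_j=\log z_j$, $\theta=M/(M+1)$ and

$$h(y)=\prod_j\tanh^2\big(\theta(y-y_j)/2\big).$$

Then $h$ vanishes at the nodes, and $h(y)\ge\theta^{2M}B(e^y)^2\ge e^{-2}B(e^y)^2$. If $\Delta$ is the distribution function of $\rho-\rho'$ in the variable $y$, it follows that

$$\int B^2d\rho\le e^2\Big|\int h'\Delta\Big|.$$

Let $b=\pi/(2\theta)$. In the strip $|\operatorname{Im}y|\le b$, every factor of $h$ has modulus at most one, and

$$|h'(y)|\le\sum_j\frac{2\theta}{\cosh(\theta(\operatorname{Re}y-y_j))}.$$

So the function $H(y)=\operatorname{Re}h'(y+\mathrm ib)$ on $\mathbb R$ satisfies $\|H\|_1\le2\pi M$. Shifting the contour gives $\hat H(\xi)=\widehat{h'}(\xi)\cosh b\xi$.

Let $g$ be the density of $\log Z^2$ for a standard normal $Z$. Its characteristic function is $\varphi(\xi)=2^{\mathrm i\xi}\Gamma(\frac12+\mathrm i\xi)/\sqrt\pi$, of modulus $(\cosh\pi\xi)^{-1/2}$. The function $m=1/(\varphi\cosh b\xi)$ therefore satisfies

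$$|m|\le2e^{-\pi|\xi|/(2M)},\qquad|m'|\lesssim|m|\log(2+|\xi|).$$

By (3), $m$ is the Fourier transform of a function of $L^1$ norm $O(M)$. Its convolution $V$ with $H$ satisfies $\|V\|_1\lesssim M^2$ and $h'(y)=\int V(t)g(t-y)\,dt$. Hence

$$\int h'\Delta=\int V\cdot(\Delta*g).$$

Finally, $\Delta*g(t)=(P_\rho-P_{\rho'})(c_1^2\le e^t)$, which is at most $2d(P_\rho,P_{\rho'})$ in modulus. □

### 4.3 The leading constants

**Theorem 4.2.** *Suppose that $\gamma=0$, or that $\psi>0$ and $I\ge2$. Then, as $\delta\to0$,*

$$M_{\rm gm}(\delta)\sim M_{\rm ps}(\delta)\sim\begin{cases}\dfrac2{\pi^2}L\log L,&\chi\psi>0,\\[2mm]\dfrac{L^2}{2\pi^2|\lambda|},&\chi\psi=0.\end{cases}\tag{10}$$

*Proof.* Let $f_0$ be the density of $\log W$. Up to an additive constant, $\log f_0(y)=\lambda y-(\chi e^{-y}+\psi e^y)/2$, which is concave. Define

$$J_\delta=\{f_0\ge\delta\},\qquad\Lambda(\delta)=\frac1{\pi^2}\int_{J_\delta}\log\frac{f_0}\delta.$$

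If $\chi\psi>0$, the endpoints of $J_\delta$ are $\pm\log L+O(1)$, and the integral is $2L\log L+O(L)$. If $\chi\psi=0$, one tail of $\log f_0$ is asymptotically linear, and the integral is $L^2/(2|\lambda|)+O(L\log L)$. So $\Lambda(\delta)$ is asymptotic to the right side of (10).

Put $g(y)=-\log\tanh^2(y/2)$. Then $\int_{\mathbb R}g=\pi^2$ and

$$-\log B(e^y)^2=\sum_jg(y-\log z_j).$$

*Upper bound.* We use a tapered density of points, as is familiar in rational approximation [12]. Fix $R\ge1$, and put $g_R=\min(g,R)\mathbf 1_{[-R,R]}$, $\kappa_R=\int g_R$ and

$$n(t)=\kappa_R^{-1}\max_{|s-t|\le R}\log^+\big(f_0(s)/\delta\big).$$

Place the points $\log z_j$ where $\int_{-\infty}^tn$ first reaches each positive integer. Since $f_0$ is unimodal, their number is

$$\frac{\pi^2\Lambda(\delta)+O(RL)}{\kappa_R}=\Big(\frac{\pi^2}{\kappa_R}+o(1)\Big)\Lambda(\delta).$$

Every interval $J$ contains at least $\int_Jn-1$ of the points. The superlevel sets of $g_R$ are intervals, so integrating over the levels gives

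$$\sum_jg(y-\log z_j)\ge g_R*n(y)-R\ge\log\big(f_0(y)/\delta\big)-R.$$

Restrict $\rho$ to $\log w\in J_\delta$. By concavity of $\log f_0$, this discards mass $O(\delta)$. The restricted measure satisfies $\int B^2d\rho\le e^R\delta|J_\delta|=\delta^{1-o(1)}$.

For complex $z$, integration along a horizontal ray gives $|\Phi(z)|\le1+e^{-\operatorname{Re}(z^2)/2}$. If $z=\beta/\sqrt w-a\sqrt w$ and $\operatorname{Re}w>0$, then $\operatorname{Re}(z^2)\ge-2a\beta$. So the kernel (2) with $\tau=0$ is bounded by $1+e^{A|\beta|}$ in the right half-plane. When $A=0$, Lemma 4.1 now gives error $\delta^{1-o(1)}$.

When $A>0$, we have $\psi>0$, so the restricted measure lies in $(0,CL]$. Fix a small $\eta>0$, and apply Lemma 4.1 only to the part in $(0,\eta L]$.

- If $|\beta|\le(A\eta+\sqrt{2\eta})L$, the bound on the kernel gives error at most $\delta^{1-O(\sqrt\eta)}$.
- For larger $|\beta|$, the kernel is within $\bar\Phi(\sqrt{2L})\le\delta$ of a constant on $(0,\eta L]$. The lemma with $f=1$ then gives error $\delta^{1-o(1)}$.

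On $[\eta L,CL]$, apply Lemma 2.2 to a bounded number of blocks, with $\tau=0$ and $\lceil2L\rceil$-point rules. For fixed $\eta$, this adds error $O(\delta)$ and $O(L)=o(\Lambda(\delta))$ atoms.

In both cases we reach error $\delta^{1-C\sqrt\eta}$ with $(\pi^2/\kappa_R+o(1))\Lambda(\delta)$ atoms. Replace $\delta$ by $\delta^{1/(1-C\sqrt\eta)}$, and then let $\eta\to0$ and $R\to\infty$. This gives $M_{\rm ps}(\delta)\le(1+o(1))\Lambda(\delta)$.

*Lower bound.* Let $M=M_{\rm gm}(\delta)$, which is $O(L^2)$ by the upper bound. Project onto a unit vector orthogonal to $\gamma$. By Theorem 4.1, some $\rho'$ with at most $M$ atoms approximates the projected law with error at most $2\delta$. By Lemma 4.2, the corresponding product satisfies $\int B^2d\rho\le\delta'$, where $\delta'=CL^4\delta$.

For small $\delta$, the interval $J=J_{\delta'}$ has length at least one. Jensen's inequality gives

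$$\log\delta'\ge\frac1{|J|}\int_J\log\big(B(e^y)^2f_0(y)\big)dy\ge\frac1{|J|}\Big(\int_J\log f_0-\pi^2M\Big).$$

Thus $M\ge\Lambda(\delta')\sim\Lambda(\delta)$. □

## 5 Conclusion

For errors measured uniformly over decisions and confidence levels, we have determined how far partial sampling can be improved in dimension at least two. Outside the skewed T family, suitable nodes and weights reduce the number of components to a polylogarithmic size, and no Gaussian mixture has a better leading constant. For the skewed T distribution, the best nodes need order $\delta^{-1/(\nu+1)}$ components. A rank-one change of the covariances reduces this to order $\delta^{-1/(\nu+2)}\sqrt{\log(1/\delta)}$, which is the best bound independent of the dimension.

Two questions remain open. Theorem 3.2 does not determine $M_{\rm gm}$ for the skewed T distribution in a fixed dimension, where we expect far fewer components to suffice. Our lower bounds also do not cover mixtures designed for a single confidence level.
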